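# The Minimax Price of Slicing in Quantile Coupling Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Coupling Flow Matching (QC-FM) builds the source point of each training pair from the Gaussian rank codes of $k$ orthogonal projections of the data. Dependence among these codes moves the training source away from the Gaussian sampling prior. We determine how much of this mismatch can be removed by adapting the frame to the data. At the population level, for the best single frame and the worst data law on $\mathbb R^d$ with continuous slices, the squared Wasserstein mismatch is
$$2k\Big(1-\sqrt{2/\pi}\;w\big(\tfrac{\log d}{k}\big)\Big)+O(\sqrt k)$$
uniformly over $2\le k\le d$, for an explicit function $w$. As $k\to\infty$, the price per slice is $2-4/\pi$ up to $k=\log_2d$. It then rises toward $2$, the cost of pairing source and prior independently. The upper bound is an existence result based on iterated ham-sandwich cuts. The lower bound comes from one smooth isotropic law that defeats all directions at once. We also find the minimax price over all monotone slice codes, up to $O(\sqrt{k\log k})$. Finally, for a fixed anchor ratio $p$, no choice of remainder law and no pool of $e^{o(k)}$ frames improves on $p$ times the single-frame price to leading order.

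## 1 Introduction

Flow matching learns a velocity field from straight segments that join source samples to data samples (Lipman et al. 2023). The coupling of the two endpoints determines how much these segments conflict. Minibatch transport reduces the conflict by solving an assignment problem at each step (Pooladian et al. 2023; Tong et al. 2024).

Kim, Cho, and Kim (2026) avoid the assignment. Their method, QC-FM, ranks the data along $k$ orthogonal directions and uses the matching Gaussian quantiles as source coordinates. For a fixed frame, they prove that the ideal flow is straight along every slice and has no regression variance there. The source is exactly Gaussian at $k=1$. For larger $k$ it inherits the copula of the projections, and they call the resulting mismatch the *price of $k$*. They bound this price from below for random frames, using correlations between codes. They also test a PCA frame, and they leave data-adaptive slice selection open.

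In this paper, we ask how small the price can be made by *any* choice of frame. Correlations cannot answer this question, because every data law with continuous slices has a frame whose codes are exactly uncorrelated. The answer comes from two other limits. In the worst case, a slice adds only its sign to what the other slices already reveal, and all the signs together carry only about $\log_2d$ bits. We show that a suitable frame always attains the value these two limits allow.

Our contributions, all at the population level and for data with continuous slices, are the following:

- We determine the **minimax price** of a single frame within $O(\sqrt k)$ for all $2\le k\le d$, and we locate a transition at $k=\log_2d$ (Theorem 2).
- We determine it within $O(\sqrt{k\log k})$ when the Gaussian quantile map may be replaced by **arbitrary monotone codes**. One-bit codes are minimax optimal to that accuracy (Theorem 3).
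- We extend the result to **hybrid sources and finite pools of frames**, and we give a weaker lower bound for arbitrary frame distributions (Proposition 4).
- We show that **second moments** neither certify the price of the best frame nor suffice to choose it (Proposition 1).

## 2 Related Work

**Quantile couplings.** The closest result is Theorem A.7 of Kim, Cho, and Kim (2026). It bounds the price of a frame from below in terms of the correlation matrix of its codes. For Haar frames this gives $k(k-1)\varrho/(1+\sqrt k)^2$, where $\varrho\le1$ is the mean squared code correlation. Their per-frame bound is zero on the frames of Proposition 1(a). Lin et al. (2026) propose a tree-structured quantile coupling, which we do not analyze. We know of no earlier result on the minimax price over frames.

**Projections of high-dimensional measures.** Under moment conditions, typical low-dimensional projections are close to Gaussian (Diaconis and Freedman 1984). Meckes (2012) and Reeves (2017) quantify this for projection dimensions that are roughly logarithmic in $d$. Arnese and Lacker (2026) study approximate independence of typical marginals. Klartag (2010) shows that every absolutely continuous law has an $\varepsilon$-radial $k$-dimensional linear image when $d\ge(C/\varepsilon)^{Ck}$. Our upper bound also applies to general laws. It concerns the copula rather than radial symmetry, and it has the sharp leading constant for every $k\le d$ as $k\to\infty$.

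**Gaussianization and dependence.** A rotation followed by rank coding is one layer of Gaussianization (Chen and Gopinath 2000). A shared random amplitude is a known obstruction to linear independent components (Lyu and Simoncelli 2009), and our example uses it. Schrott (2026) studies which laws with Gaussian marginals lie farthest from the independent Gaussian. That problem involves no choice of directions.

**Mass partitions and soft covering.** Iterated bisection gives an exact equipartition by $k$ hyperplanes when $d$ is exponential in $k$ (see Ramos 1996). Measures on a curve show that exponential dimension is necessary (Avis 1984). Orthogonal variants are treated by Blagojević and Karasev (2012) and Musin (2026). We borrow both the bisection and the curve, but we also need the range in which equipartition is impossible. There we combine bisection with two known devices. One is projecting out leading eigenvectors, as in discrepancy minimization (Larsen 2019). The other is truncating a likelihood ratio, as in soft covering (Wyner 1975; Han and Verdú 1993).

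## 3 Method

### 3.1 Preliminaries: Quantile Coupling

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$, and let $\Phi$ be the cdf of $\gamma_1$. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ that have a finite second moment and give mass zero to every affine hyperplane. For $X\sim p_1\in\mathcal P_d$ and a unit vector $u$, the slice $u^\top X$ has a continuous cdf $F_u$. Its *rank code* and *median sign* are
$$Z_u=\Phi^{-1}\big(F_u(u^\top X)\big)\sim\gamma_1,\qquad S_u=\operatorname{sign}Z_u .$$

A *frame* $U=[u_1,\dots,u_k]$ has orthonormal columns. Write $Z=(Z_{u_j})_{j\le k}$ and $\rho_U=\operatorname{Law}(Z)$. Population QC-FM pairs $X$ with
$$e=UZ+(I-UU^\top)\epsilon,\qquad \epsilon\sim\gamma_d\text{ independent of }X .$$
The source law $\alpha_U=\operatorname{Law}(e)$ agrees with $\gamma_d$ on the complement of the frame, so
$$W_2(\alpha_U,\gamma_d)=W_2(\rho_U,\gamma_k).$$

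This distance is also a generation error. Under the assumptions of Theorem A.4 of Kim, Cho, and Kim (2026), the ideal flow acts on slice $j$ by $F_{u_j}^{-1}\circ\Phi$. Samples generated from $\gamma_d$ therefore have rank codes with law $\gamma_k$, whereas those of the data have law $\rho_U$.

### 3.2 The Minimax Price

We let the frame depend on the whole data law, and we define
$$\mathsf P(k,d)=\sup_{p_1\in\mathcal P_d}\ \inf_U\ W_2^2(\rho_U,\gamma_k).$$
The independent coupling shows that $\mathsf P(k,d)\le2k$.

Any nondecreasing code keeps training pairs from crossing within a slice. We therefore also define
$$\mathsf P^{\rm mon}(k,d)=\sup_{p_1\in\mathcal P_d}\ \inf_{U,\,h_1,\dots,h_k}W_2^2\Big(\operatorname{Law}\big(h_j(u_j^\top X)\big)_{j\le k},\ \gamma_k\Big),$$
where the $h_j:\mathbb R\to\mathbb R$ range over nondecreasing functions.

Both quantities are governed by one function. For $g\sim\gamma_1$, put
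$$c=\mathbb E|g|=\sqrt{2/\pi},\qquad \psi(\beta)=\mathbb E\log\cosh(\beta g),\qquad w(r)=\inf_{\beta>0}\frac{r+\psi(\beta)}{\beta},$$
and write $w_{k,d}=w\big((\log d)/k\big)$. The function $w$ behaves like $\sqrt{2r}$ near zero, increases strictly on $[0,\log2]$, and equals $c$ afterward (Lemma A.1).

### 3.3 Bisecting Frames

For the upper bound, we choose the directions one at a time. At step $j$, the Borsuk–Ulam theorem lets us make the new median sign uncorrelated with any $d-j$ functions of the earlier signs. If $d\ge2^{k-1}+k$, this suffices to make all $k$ signs independent.

For smaller $d$, we fix a noisy channel that turns uniform signs into a nearly Gaussian vector. We spend the constraints on the leading eigenvectors of the increments of its output density. The output then stays close to Gaussian even when the signs are far from uniform.

### 3.4 A Hard Data Law

Let $x(\theta)\in\mathbb R^d$ have coordinates $\sqrt2\cos l\theta$ and $\sqrt2\sin l\theta$ for $1\le l\le\lfloor d/2\rfloor$, together with the constant $1$ when $d$ is odd. These are the Fourier coefficients of a band-limited spike at position $\theta$. For a positive odd integer $L$, set
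$$X_L=g_0^{\,L}\,x(\theta)+L^{-L}\eta,\tag{1}$$
where $g_0\sim\gamma_1$, $\theta\sim\operatorname{Unif}[0,2\pi)$, and $\eta\sim\gamma_d$ are independent.

Thus $X_L$ is one signal with a random position, a random contrast, and a little noise. It has a smooth positive density, moments of all orders, mean zero, and covariance proportional to $I_d$.

## 4 Theoretical Analysis

Throughout, $2\le k\le d$. The letter $C$ denotes universal constants, and $L_0(d)$ is a threshold that depends only on $d$. All proofs are in Appendix A.

**Proposition 1 (Second moments do not settle the question).**

(a) *Every $p_1\in\mathcal P_d$ has a frame with $\mathbb E[ZZ^\top]=I_k$.*

(b) *Suppose the law of the frame depends on $p_1$ only through its mean and covariance, as for Haar and PCA frames. Then*
$$\sup_{p_1\in\mathcal P_d}\mathbb E_U\,W_2^2(\rho_U,\gamma_k)\ge2k-2\sqrt k .$$

Part (a) is a direct application of a theorem of Rattray (1954). It shows that a lower bound valid for all frames needs more than code correlations. Part (b) shows that the standard frames pay almost the trivial bound $2k$ in the worst case.

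**Theorem 2 (The minimax price of $k$).**
$$\big|\,\mathsf P(k,d)-2k\,(1-c\,w_{k,d})\,\big|\le C\sqrt k .$$
*For $L\ge L_0(d)$, the law of $X_L$ satisfies the lower bound for every choice of $k$ directions, orthogonal or not. Moreover:*

(a) *$\mathsf P(k,d)\ge(2-4/\pi)(k-\sqrt k)$ always, and $\mathsf P(k,d)\le(2-4/\pi)k$ when $d\ge2^{k-1}+k$.*

(b) *If $k\le\log_2d$, then $\mathsf P(k,d)=(2-4/\pi)k+O(\sqrt k)$.*

(c) *If $k/\log d\to\infty$, then $\mathsf P(k,d)=2k-(4/\sqrt\pi+o(1))\sqrt{k\log d}$.*

By (a), $\mathsf P(2,d)>0.42$ in every dimension. Hence no rule for choosing frames extends the exactness at $k=1$ to two slices. By (c), once $k\gg\log d$, the best frame has the same leading worst-case price as a random one.

**Theorem 3 (Arbitrary monotone codes).**
$$k(1-w_{k,d}^2)-C\sqrt{k\log k}\ \le\ \mathsf P^{\rm mon}(k,d)\ \le\ k(1-w_{k,d}^2)+C\sqrt k .$$
*The one-bit codes $w_{k,d}\,S_{u_j}$ achieve the upper bound. The lower bound holds for $X_L$ with $L\ge L_0(d)$, again for arbitrary directions.*

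Table 1 collects the limits. The entry $1$ in its last row is also the price of the constant code $h_j\equiv0$, which ignores the data.

| Frame and code | $k\le\log_2d$ | $k/\log d\to\infty$ |
|---|---|---|
| Haar or PCA frame, rank codes | $2$ | $2$ |
| Best frame, rank codes | $2-4/\pi\approx0.727$ | $2$ |
| Best frame, best monotone codes | $1-2/\pi\approx0.363$ | $1$ |

*Table 1: Worst-case squared mismatch of one frame, per slice, as $k\to\infty$.*

The QC-FM hybrids apply the coupling to a fraction $p\in(0,1]$ of the batch and draw the other sources from $\gamma_d$. Define $\mathsf P_{p,K}(k,d)$ as the supremum over $p_1\in\mathcal P_d$ of
$$\inf\ W_2^2\Big(p\sum_{i=1}^K\lambda_i\,\alpha_{U_i}+(1-p)\nu,\ \gamma_d\Big).$$
The infimum runs over $K$ frames, probability weights $\lambda$, and *all* remainder laws $\nu$.

**Proposition 4 (Hybrids and resampled frames).**

(a) *For all $p\in(0,1]$ and $K\ge1$,*
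$$p\Big(\mathsf P(k,d)-4\sqrt{k\log(K/p)}\Big)\ \le\ \mathsf P_{p,K}(k,d)\ \le\ p\,\mathsf P(k,d).$$

(b) *For the data $X_L$ with $L\ge L_0(d)$, every distribution of frames satisfies*
$$W_2(\mathbb E_U\,\alpha_U,\gamma_d)\ge \frac{k}{5\sqrt d}-3 .$$

The upper bound in (a) is the completion bound of Kim, Cho, and Kim (2026, Proposition A.6). The lower bound shows that their factor $p$ is asymptotically optimal whenever $\log(K/p)=o(k)$. This holds even if the remainder is designed to compensate for the anchors.

## 5 Discussion

The results concern the population coupling. By Theorem A.12 of Kim, Cho, and Kim (2026), using ranks within a batch of size $B$ moves the source law by $O(\sqrt{k\log\log B/B})$ in $W_2$. The leading constants for rank codes therefore persist as $B\to\infty$. We make no claim about trained networks or FID.

The bounds are worst-case, and the contrast in (1) ranges over many orders of magnitude. We use this spread to obtain the exact constants. The leading term $2k$ for $k\gg\log d$ already occurs for isotropic data of constant norm (Proposition A.7).

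Two questions are left open. Our frames come from a topological argument, and we give no efficient algorithm for finding them. Also, averaging over a continuum of frames, as in Haar resampling, can reduce the mismatch below the per-frame price. For that case we prove only Proposition 4(b).

## 6 Conclusion

For large $k\le\log_2d$, adapting the frame to the data lowers the worst-case per-frame price of QC-FM from about $2$ to about $2-4/\pi$ per slice, and no frame does better. For $k\gg\log d$, adaptation changes only a lower-order term. Other monotone codes lower the constants, but the price remains linear in $k$.

## References

Arnese, M.; and Lacker, D. 2026. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

Avis, D. 1984. Non-partitionable point sets. *Inform. Process. Lett.* 19.

Blagojević, P. V. M.; and Karasev, R. 2012. Extensions of theorems of Rattray and Makeev. *Topol. Methods Nonlinear Anal.* 40. arXiv:1011.0869.

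Chen, S. S.; and Gopinath, R. A. 2000. Gaussianization. *NeurIPS*.

Diaconis, P.; and Freedman, D. 1984. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Han, T. S.; and Verdú, S. 1993. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Kim, J.-Y.; Cho, S.-Y.; and Kim, H.-G. 2026. One-sided quantile coupling for flow matching. arXiv:2608.00978.

Klartag, B. 2010. On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.* 12. arXiv:0810.4700.

Larsen, K. G. 2019. Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*.

Lin, J.; Li, M.; Hu, J.; He, K.; and Meng, C. 2026. Beyond straightness: Non-crossing flow matching via quantile AlignTree coupling. arXiv:2609.03443.

Lipman, Y.; et al. 2023. Flow matching for generative modeling. *ICLR*.

Lyu, S.; and Simoncelli, E. P. 2009. Nonlinear extraction of independent components of natural images using radial Gaussianization. *Neural Comput.* 21.

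Meckes, E. 2012. Projections of probability distributions: A measure-theoretic Dvoretzky theorem. *Geometric Aspects of Functional Analysis*. arXiv:1102.3438.

Musin, O. R. 2026. Borsuk–Ulam type theorem for Stiefel manifolds and orthogonal mass partitions. arXiv:2603.18550.

Pooladian, A.-A.; et al. 2023. Multisample flow matching: Straightening flows with minibatch couplings. *ICML*.

Ramos, E. A. 1996. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.* 15.

Rattray, B. A. 1954. An antipodal-point, orthogonal-point theorem. *Ann. of Math.* 60.

Reeves, G. 2017. Conditional central limit theorems for Gaussian projections. *ISIT*.

Schrott, S. 2026. Couplings farthest from the independent Gaussian. arXiv:2609.10467.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tong, A.; et al. 2024. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*.

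Wyner, A. D. 1975. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## Appendix A: Proofs and Further Results

We write $|\cdot|$ for the Euclidean norm, $\|V\|_2=(\mathbb E|V|^2)^{1/2}$, and $b\circ s$ for the coordinatewise product. For a square-integrable random vector $V\in\mathbb R^k$, let $\Gamma(V)$ be the maximum of $\mathbb E\langle V,G\rangle$ over couplings with $G\sim\gamma_k$. By gluing, any such coupling can be realized on an extension of the space that carries $V$. Hence
$$W_2^2(\operatorname{Law}V,\gamma_k)=\|V\|_2^2+k-2\Gamma(V),\qquad \Gamma(V)\ge0,\qquad|\Gamma(V)-\Gamma(V')|\le\sqrt k\,\|V-V'\|_2 .\tag{2}$$

We use four published facts.

- **(F1) Talagrand (1996).** For a probability density $f$ with respect to $\gamma_m$,
$$W_2^2(f\gamma_m,\gamma_m)\le2\int f\log f\,d\gamma_m\le2\log\int f^2d\gamma_m .$$
The second step is Jensen's inequality. In particular, conditioning $G\sim\gamma_m$ on an event of probability $q$ moves its law by at most $\sqrt{2\log(1/q)}$ in $W_2$.
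- **(F2) Gaussian Poincaré and maximal inequalities.** $\operatorname{Var}F(G)\le\operatorname{Lip}(F)^2$, and $\mathbb E\max_{i\le N}\langle v_i,G\rangle\le\max_i|v_i|\sqrt{2\log N}$.
- **(F3) Borsuk–Ulam.** Any $N$ or fewer odd continuous real functions on the sphere $\mathbb S^N$ have a common zero.
- **(F4) Rattray** (Blagojević and Karasev 2012, Theorem 1). If $f:\mathbb S^{d-1}\times\mathbb S^{d-1}\to\mathbb R$ is continuous, symmetric, and odd in each variable, then some orthonormal basis satisfies $f(u_i,u_j)=0$ for all $i\ne j$.

### A.1 The Rate Function and Continuity of Codes

**Lemma A.1.** *Let $I(\beta)=\beta\psi'(\beta)-\psi(\beta)$.*

(a) *The map $t\mapsto\psi(\sqrt t)$ is concave, and $w(r)\le\min(c,\sqrt{2r})$.*

(b) *$I$ increases continuously from $0$ to $\log2$, and $2I(\beta)\ge\mathbb E\tanh^2(\beta g)$. Also $w(I(\beta))=\psi'(\beta)$, which increases strictly to $c$, and $w(r)=c$ for $r\ge\log2$.*

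(c) *For $0\le r'\le r$, we have $0\le w(r)-w(r')\le\sqrt{2r}-\sqrt{2r'}$.*

(d) *$w(r)\sim\sqrt{2r}$ as $r\to0$.*

*Proof.* *(a).* Gaussian integration by parts gives
$$\psi'(\beta)=\mathbb E[g\tanh\beta g]=\beta\,\mathbb E\operatorname{sech}^2(\beta g).$$
So $\psi'(\beta)/\beta$ decreases, which is the concavity. The bounds on $w$ follow from $\psi(\beta)\le\min(c\beta,\beta^2/2)$.

*(b).* We have $I(\beta)=\mathbb E\chi(\beta|g|)$, where $\chi(t)=t\tanh t-\log\cosh t$. Here $\chi(0)=0$ and $\chi(\infty)=\log2$. For $t\ge0$,
$$\chi'(t)=t\operatorname{sech}^2t\ge\big(\tfrac12\tanh^2t\big)' .$$
This proves the claims about $I$. Convexity of $\psi$ gives $I(\beta)+\psi(b)\ge b\psi'(\beta)$ for all $b>0$, with equality at $b=\beta$. Hence $w(I(\beta))=\psi'(\beta)$, which increases strictly to $c$. Since $w$ is nondecreasing and at most $c$, it equals $c$ on $[\log2,\infty)$.

*(c).* The case $r'=0$ follows from (a). Otherwise put $a=\sqrt{r'/r}$. The concavity in (a) gives $\psi(a\beta)\ge a^2\psi(\beta)$, so $w(r')\ge a\,w(r)$. Thus $w(r)-w(r')\le(1-a)\sqrt{2r}$.

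*(d).* As $\beta\to0$, we have $\psi'(\beta)\sim\beta$ and $I(\beta)\sim\beta^2/2$. Apply (b). ∎

**Lemma A.2.** *Let $V_i\to V$ almost surely, where these real variables have continuous cdfs $F_i$ and $F$. Then $\Phi^{-1}(F_i(V_i))\to\Phi^{-1}(F(V))$ almost surely and in $L^2$. Consequently, for $p_1\in\mathcal P_d$, the maps $u\mapsto Z_u$ and $u\mapsto S_u$ are odd and continuous from the sphere to $L^2$.*

*Proof.* Since $F$ is continuous, weak convergence implies that $F_i\to F$ uniformly. So $F_i(V_i)\to F(V)\in(0,1)$ almost surely. All the codes have law $\gamma_1$, so their squares are uniformly integrable, which gives convergence in $L^2$. The signs converge because the limiting code is almost surely nonzero. Oddness follows from $F_{-u}(-v)=1-F_u(v)$. ∎

### A.2 Bisection with a Monte Carlo Error

The next lemma says that the median signs of a suitable frame integrate a given Hilbert-valued function with the same error bound as $n$ independent uniform samples.

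**Lemma A.3.** *Let $p_1\in\mathcal P_d$, and let $m,n\ge1$ be integers with $m+n<d$. Let $\phi$ map $\{\pm1\}^m$ into a real Hilbert space, and let $\bar\phi$ be its uniform average. Then there are orthonormal $u_1,\dots,u_m$ such that $S=(S_{u_j})_{j\le m}$ satisfies*
$$\|\mathbb E\phi(S)-\bar\phi\|^2\le\frac1n\max_s\|\phi(s)\|^2 .$$

*Proof.* Let $\phi_j(s_1,\dots,s_j)$ be the uniform average of $\phi$ over the last $m-j$ signs. Then $\phi_0=\bar\phi$ and $\phi_m=\phi$. Also
$$\phi_j=\phi_{j-1}+s_j\,D_j(s_1,\dots,s_{j-1})$$
for some function $D_j$. Below, these functions are evaluated at the median signs chosen so far. Put $\Delta_j=\mathbb E\phi_j-\bar\phi$.

Suppose $u_1,\dots,u_{j-1}$ have been chosen. The operator $\Sigma=\mathbb E[D_j\otimes D_j]$ is positive semidefinite, has finite rank, and has trace $\mathbb E\|D_j\|^2$. Let $v_1,\dots,v_{n-1}$ be its leading eigenvectors. If the rank is less than $n-1$, take all those with positive eigenvalue. Every $b$ orthogonal to these vectors satisfies
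$$\langle b,\Sigma b\rangle\le\|b\|^2\,\mathbb E\|D_j\|^2/n .\tag{3}$$

Consider the following functions of $u$, at most $n+1$ in number:
$$\mathbb E[S_u\langle D_j,v_i\rangle],\qquad\mathbb E[S_u\langle D_j,\Delta_{j-1}\rangle],\qquad\mathbb E[S_u\langle D_j,\phi_{j-1}\rangle].$$
They are odd and continuous by Lemma A.2. The unit vectors orthogonal to $u_1,\dots,u_{j-1}$ form a sphere of dimension $d-j\ge n+1$. By (F3), the functions have a common zero $u_j$ on this sphere.

Put $b=\mathbb E[S_{u_j}D_j]=\Delta_j-\Delta_{j-1}$. The first group of conditions says that (3) applies to $b$. By Cauchy–Schwarz,
$$\|b\|^2=\mathbb E[S_{u_j}\langle D_j,b\rangle]\le\langle b,\Sigma b\rangle^{1/2},$$
and therefore $\|b\|^2\le\mathbb E\|D_j\|^2/n$. The last two conditions give
$$\|\Delta_j\|^2=\|\Delta_{j-1}\|^2+\|b\|^2,\qquad\mathbb E\|\phi_j\|^2=\mathbb E\|\phi_{j-1}\|^2+\mathbb E\|D_j\|^2 .$$
Summing over $j$ yields $\|\Delta_m\|^2\le\mathbb E\|\phi(S)\|^2/n$. ∎

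### A.3 A Good Frame for Every Data Law

**Proposition A.4.** *Every $p_1\in\mathcal P_d$ has a frame for which $S=(S_{u_j})_{j\le k}$ and $Z$ satisfy*
$$\Gamma(S)\ge k\,w_{k,d}-C\sqrt k,\qquad\Gamma(Z)\ge c\,k\,w_{k,d}-C\sqrt k .$$

*Proof.* We have $kw_{k,d}\le\sqrt{2k\log d}$ and $\Gamma\ge0$. We may therefore assume that $d$ exceeds a large universal constant.

*Step 1: parameters.* Put
$$n=\lceil d/\log d\rceil,\qquad m=\min(k,\,d-n-1),\qquad r=(\sqrt{\log n}-1)^2/k .$$
Then $m+n<d$ and $m/k\ge1-2/\log d$.

By Lemma A.1(b), there is $\beta>0$ with $I:=I(\beta)\le r$ and $\psi'(\beta)\ge w(r)-k^{-1/2}$. Indeed, take $I(\beta)=r$ if $r<\log2$, and take $\beta$ large otherwise. Parts (a) and (c) of that lemma give
$$(k-m)\,w(r)\le\frac{2\sqrt{2k\log d}}{\log d},\qquad k\big(w_{k,d}-w(r)\big)\le\sqrt{2k}\,\big(\sqrt{\log d}-\sqrt{\log n}+1\big).$$
Both right-hand sides are at most $C\sqrt k$. Hence
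$$m\,\psi'(\beta)\ge k\,w_{k,d}-C\sqrt k .\tag{4}$$

*Step 2: a truncated channel.* For $s\in\{\pm1\}^m$, define
$$\Lambda_s(y)=\prod_{j\le m}(1+s_j\tanh\beta y_j)=\prod_{j\le m}\frac{e^{\beta s_jy_j}}{\cosh\beta y_j}.$$
Each $\Lambda_s$ is a probability density with respect to $\gamma_m$. The uniform average of $\Lambda_s$ over $s$ is identically $1$.

Under $\Lambda_s\gamma_m$, the variables $\xi_j=s_jy_j$ are i.i.d., with density $1+\tanh\beta\xi$ relative to $\gamma_1$. They have mean $\psi'(\beta)$, and even functions of them have their Gaussian means. In particular, $\mathbb E\xi_j^2=1$ and $\log\Lambda_s$ has mean $mI$.

Apply the inequality $t\log^2t\le(t-1)^2$ at $t=1+\tanh\beta g$. With Lemma A.1(b), this gives
$$\operatorname{Var}(\log\Lambda_s)\le m\,\mathbb E\tanh^2(\beta g)\le2mI .$$
Moreover, $mI+2\sqrt{mI}\le(\sqrt{kr}+1)^2=\log n$. By Chebyshev's inequality, the event $\{\Lambda_s\le n\}$ has probability $q\ge1/2$ under $\Lambda_s\gamma_m$. The value $q$ does not depend on $s$.

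Define the probability densities
$$\phi(s)=q^{-1}\Lambda_s\mathbf 1\{\Lambda_s\le n\}\in L^2(\gamma_m).$$
Pointwise, $\phi(s)\le2n$ and $\bar\phi\le2$. Both integrate to one, so
$$\|\phi(s)\|^2\le2n,\qquad\|\bar\phi\|^2\le2 .\tag{5}$$
The truncation event is symmetric in $\xi_1,\dots,\xi_m$. So the law $\phi(s)\gamma_m$ has mean $\mu s$, for a number $\mu$ that does not depend on $s$. Cauchy–Schwarz, applied to $\sum_j(\xi_j-\psi'(\beta))$ on that event, gives
$$m\mu\ge m\,\psi'(\beta)-\sqrt{2m}.\tag{6}$$

*Step 3: the coupling.* Take $u_1,\dots,u_m$ from Lemma A.3 for this $\phi$. Given $X$, draw $Y$ from $\phi(S_{u_1},\dots,S_{u_m})\gamma_m$. The unconditional density of $Y$ is $f=\mathbb E\phi(S_{u_1},\dots,S_{u_m})$. By the lemma and (5), $\|f\|\le2\sqrt2$. By (F1), there is $G'\sim\gamma_m$ with
$$\|Y-G'\|_2^2\le2\log8<5 .$$

Complete the frame arbitrarily to $k$ columns. Extend $G'$ to $G\sim\gamma_k$ with coordinates independent of everything else. Since $\mathbb E[Y_j\mid X]=\mu S_{u_j}$, we have
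$$\mathbb E[S_{u_j}Y_j]=\mu,\qquad \mathbb E[Z_{u_j}Y_j]=\mu\,\mathbb E|Z_{u_j}|=c\mu .$$
Therefore
$$\mathbb E\langle S,G\rangle\ge m\mu-\sqrt{5m},\qquad\mathbb E\langle Z,G\rangle\ge c\,m\mu-\sqrt{5m}.$$
Now apply (6) and (4). ∎

### A.4 The Codes of the Hard Law

For a unit vector $u$, the function $\theta\mapsto u^\top x(\theta)$ is a nonzero trigonometric polynomial of degree at most $d/2$. It has at most $d$ zeros on the circle. Put
$$s_u(\theta)=\operatorname{sign}(u^\top x(\theta)),\qquad M=|g_0|,\qquad S_u^*=\operatorname{sign}(g_0)\,s_u(\theta).$$
The family $(S_u^*)_u$ is centered and independent of $M$. Also $MS_u^*=g_0s_u(\theta)\sim\gamma_1$.

**Lemma A.5.** *Let $Z_u^{(L)}$ be the rank codes of $X_L$. Then*
$$\delta_L:=\sup_{|u|=1}\|Z_u^{(L)}-MS_u^*\|_2\to0\qquad\text{as }L\to\infty .$$

*Proof.* By compactness, it suffices to treat sequences $L_i\to\infty$ and $u_i\to u$. Taking an odd root does not change a rank code. Almost surely $g_0\ne0$ and $u^\top x(\theta)\ne0$, and then
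$$(u_i^\top X_{L_i})^{1/L_i}=g_0\Big(u_i^\top x(\theta)+(L_ig_0)^{-L_i}u_i^\top\eta\Big)^{1/L_i}\longrightarrow g_0\,s_u(\theta).$$
The limit is standard Gaussian, so it is its own rank code. Lemma A.2 gives $Z_{u_i}^{(L_i)}\to MS_u^*$ in $L^2$. Dominated convergence gives $MS_{u_i}^*\to MS_u^*$ in $L^2$. ∎

Fix unit vectors $u_1,\dots,u_k$, not necessarily orthogonal, and put $S^*=(S_{u_j}^*)_{j\le k}$. The zeros of the $k$ polynomials cut the circle into $N\le kd$ arcs. Let $s^1,\dots,s^N$ be the sign vectors on these arcs, in cyclic order. Then $S^*$ almost surely lies in $T=\{\pm s^1,\dots,\pm s^N\}$.

**Lemma A.6.** *For every $b\in\mathbb R^k$ and $G\sim\gamma_k$,*
$$\mathbb E\max_{s\in T}\langle b\circ s,G\rangle\le|b|\,\big(\sqrt k\,w_{k,d}+C\big).$$

*Proof.* By scaling, assume $|b|^2=k$.

*Step 1: a bound by cardinality.* For any nonempty $T'\subset\{\pm1\}^k$ and any $\beta>0$,
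$$\beta\max_{s\in T'}\langle b\circ s,G\rangle\le\sum_j\log\cosh(\beta b_jG_j)+\log\sum_{s\in T'}\prod_j\big(1+s_j\tanh(\beta b_jG_j)\big).$$
Each product has mean one. By Jensen's inequality and Lemma A.1(a), the right-hand side has mean at most
$$\sum_j\psi(\beta|b_j|)+\log|T'|\le k\psi(\beta)+\log|T'| .$$
Optimizing over $\beta$ gives
$$\mathbb E\max_{s\in T'}\langle b\circ s,G\rangle\le k\,w\big((\log|T'|)/k\big).\tag{7}$$

*Step 2: thinning the path.* Use the weighted Hamming distance $\sum_jb_j^2\mathbf 1\{s_j\ne s_j'\}$. Each coordinate changes at most $d$ times along $s^1,\dots,s^N$. So the length $\ell_i$ of the path from $s^1$ to $s^i$ lies in $[0,kd]$.

Group the indices by the value of $\lfloor\ell_i(\log d)/k\rfloor$. Let $T'$ consist of one sign vector from each group, together with the negatives of these vectors. Then $|T'|\le2(d\log d+1)$. Each $s\in T$ has a representative $s'\in T'$ with
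$$|b\circ(s-s')|^2\le4k/\log d .$$
Since $|T|\le2kd\le d^3$, (F2) gives
$$\mathbb E\max_{s\in T}\langle b\circ(s-s'),G\rangle\le\sqrt{24k}.$$
Finally, $\sqrt{\log|T'|}\le\sqrt{\log d}+C$. By Lemma A.1(c), the right-hand side of (7) is at most $kw_{k,d}+C\sqrt k$. Adding the two bounds proves the lemma. ∎

### A.5 Proof of Theorem 2

*Upper bound.* Combine Proposition A.4 with (2), using $\|Z\|_2^2=k$.

*Lower bound.* Let $F(y)=\max_{s\in T}\langle s,y\rangle$, which is $\sqrt k$-Lipschitz. We have $\mathbb EM=c$ and $\operatorname{Var}M=1-c^2$. Under any coupling with $G\sim\gamma_k$,
$$\mathbb E\langle MS^*,G\rangle\le\mathbb E[M\,F(G)]\le c\,\mathbb EF(G)+\sqrt{(1-c^2)\operatorname{Var}F(G)} .\tag{8}$$
Lemma A.6 with $b=(1,\dots,1)$, together with (F2), gives
$$\Gamma(MS^*)\le c\,k\,w_{k,d}+C\sqrt k .$$
By (2) and Lemma A.5, the codes of $X_L$ satisfy $\Gamma(Z)\le\Gamma(MS^*)+k\delta_L$, uniformly over the directions. Take $L$ so large that $d\,\delta_L\le0.1$, and apply (2) again.

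*(a).* Inequality (8) also holds with $F(y)=\sum_j|y_j|$. This function has mean $ck$ and variance $(1-c^2)k$ under $\gamma_k$. Thus
$$\Gamma(MS^*)\le c^2k+(1-c^2)\sqrt k .$$
Letting $L\to\infty$ gives $\mathsf P(k,d)\ge2(1-c^2)(k-\sqrt k)$.

Now let $d\ge2^{k-1}+k$ and $p_1\in\mathcal P_d$. By (F3), we can choose $u_j$ orthogonal to its predecessors so that
$$\mathbb E\big[S_{u_j}\mathbf 1\{(S_{u_1},\dots,S_{u_{j-1}})=s\}\big]=0$$
for all $2^{j-1}\le d-j$ patterns $s$. The signs are then uniform on $\{\pm1\}^k$. With fresh independent $g_j\sim\gamma_1$, the vector $G=(S_{u_j}|g_j|)_{j\le k}$ has law $\gamma_k$. It satisfies $\mathbb E\langle Z,G\rangle=c^2k$, which gives the upper bound.

*(b) and (c).* These follow from the main estimate and Lemma A.1(b) and (d). In (c), the constraint $k\le d$ forces $d\to\infty$, so $\sqrt k=o(\sqrt{k\log d})$. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Take the frame of Proposition A.4 and $V=w_{k,d}S$. By (2), the squared distance is
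$$kw_{k,d}^2+k-2w_{k,d}\Gamma(S)\le k(1-w_{k,d}^2)+C\sqrt k .$$

*Lower bound.* The slice cdfs of $X_L$ are continuous and strictly increasing. So any vector of monotone codes has the form $V=(h_j(Z_{u_j}^{(L)}))_{j\le k}$ with nondecreasing $h_j$. Let $G\sim\gamma_k$ be coupled with $V$ in any way. We may assume $\|V-G\|_2\le\sqrt k$, since otherwise the bound is immediate.

*Step 1: reduction to step functions.* Clip each coordinate to $[-\sqrt k,\sqrt k]$. Clipping is a contraction, and
$$\|G-\operatorname{clip}G\|_2^2\le k\,\mathbb E[g^2;\,g^2>k]\le\mathbb Eg^4=3 .$$
So clipping $V$ increases $\|V-G\|_2$ by at most $\sqrt3$.

Split $\mathbb R$ into $2k^2$ intervals of equal Gaussian mass. On each interval, replace the clipped $h_j$ by one of its values there, and call the result $\hat h_j$. By monotonicity, the oscillations over the intervals sum to at most $2\sqrt k$. The mean squared error is therefore at most $4k/(2k^2)$ per coordinate, and at most $2$ in total.

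The interval endpoints depend only on $k$. By Lemma A.5, the probability that $Z_u^{(L)}$ and $MS_u^*$ fall in different intervals tends to zero uniformly in $u$. For $L\ge L_0(d)$, it is at most $1/(4k^2)$ for every $k\le d$. Replacing $Z_{u_j}^{(L)}$ by $MS_{u_j}^*$ then moves the vector by at most $1$ in $L^2$.

Thus $\hat V=(\hat h_j(MS_{u_j}^*))_{j\le k}$ satisfies
$$\|\hat V-G\|_2\le\|V-G\|_2+5 .\tag{9}$$

*Step 2: conditioning on the amplitude.* Let $J$ index the interval that contains $M$. It is uniform on $k^2$ values and independent of $S^*$. The partition is symmetric about zero, so
$$\hat V=a_J+b_J\circ S^*$$
for deterministic vectors $a_i,b_i\in\mathbb R^k$. Since $\mathbb ES^*=0$,
$$\|\hat V\|_2^2=\mathbb E\big(|a_J|^2+|b_J|^2\big).$$

The function $y\mapsto\langle a_i,y\rangle+\max_{s\in T}\langle b_i\circ s,y\rangle$ is $(|a_i|+|b_i|)$-Lipschitz. By (F1), conditioning on $J=i$ moves the law of $G$ by at most $2\sqrt{\log k}$ in $W_2$. Lemma A.6 then gives
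$$\mathbb E[\langle\hat V,G\rangle\mid J=i]\le|b_i|\big(\sqrt k\,w_{k,d}+C\big)+2\big(|a_i|+|b_i|\big)\sqrt{\log k}.$$
Average over $i$ and apply Cauchy–Schwarz. This yields $\mathbb E\langle\hat V,G\rangle\le A\|\hat V\|_2$, where $A=\sqrt k\,w_{k,d}+C\sqrt{\log k}$. Therefore
$$\|\hat V-G\|_2^2\ \ge\ k+\|\hat V\|_2^2-2A\|\hat V\|_2\ \ge\ k-A^2\ \ge\ k(1-w_{k,d}^2)-C\sqrt{k\log k}.$$
By (9) and $\|V-G\|_2\le\sqrt k$, the same bound holds for $\|V-G\|_2^2$ with a larger $C$. ∎

### A.7 Proof of Proposition 4

*(a).* For the upper bound, use one frame, take $\nu=\gamma_d$, and apply the convexity of $W_2^2$.

For the lower bound, fix $p_1$ and put $W=\inf_UW_2(\rho_U,\gamma_k)\le\sqrt{2k}$. Let $e$ have the mixture law, and couple it with $G\sim\gamma_d$. For each $i$ with $\lambda_i>0$, let $d_i^2$ be the mean of $|e-G|^2$ conditional on $e$ coming from frame $i$. That event has probability $p\lambda_i$. By (F1) and the triangle inequality,
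$$W\le W_2(\alpha_{U_i},\gamma_d)\le d_i+\sqrt{2\log(1/(p\lambda_i))}.$$
Take $L^2(\lambda)$ norms. Since $\sum_i\lambda_i\log(1/\lambda_i)\le\log K$ and $p\sum_i\lambda_id_i^2\le\|e-G\|_2^2$, we obtain
$$W\le p^{-1/2}\|e-G\|_2+\sqrt{2\log(K/p)} .$$
Using $(W-t)_+^2\ge W^2-2Wt$, it follows that
$$\|e-G\|_2^2\ge p\big(W^2-4\sqrt{k\log(K/p)}\big).$$
Take the infimum over couplings and mixtures, and then the supremum over $p_1$.

*(b).* Put $R=(kM^2+d-k)^{1/2}$. A chi variable with $n\ge1$ degrees of freedom satisfies
$$\mathbb E(\chi_n-\sqrt n)^2\le\operatorname{Var}(\chi_n^2)/n=2 .$$
For every frame, $|e|^2=|Z|^2+\chi_{d-k}^2$ and $|MS^*|=\sqrt kM$. Hence
$$\big\||e|-R\big\|_2\le\sqrt k\,\delta_L+\sqrt2,\qquad \big\||G|-\sqrt d\big\|_2\le\sqrt2 .$$
We have $|e-G|\ge\big||e|-|G|\big|$ and $\sqrt k\,\delta_L\le0.1$. So every coupling satisfies
$$\|e-G\|_2\ge\|R-\sqrt d\|_2-3 .$$
The event $M\le1/2$ has probability greater than $1/3$. On this event,
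$$\sqrt d-R=\frac{k(1-M^2)}{\sqrt d+R}\ge\frac{3k}{8\sqrt d}.$$
Since $3/(8\sqrt3)>1/5$, the claim follows. ∎

### A.8 Proof of Proposition 1

*(a).* By Lemma A.2, the function $f(u,v)=\mathbb E[Z_uZ_v]$ satisfies the hypotheses of (F4). Take any $k$ vectors of the resulting basis.

*(b).* Fix a positive definite matrix $\Sigma$. Let $U$ be the random frame assigned to mean zero and covariance $\Sigma$. By Fubini's theorem, some $v\in\mathbb R^d$ satisfies $u_j^\top v\ne0$ for all $j$, almost surely.

Let $\zeta\sim\operatorname{Unif}(0,1)$ be independent of $g_0$ and $\eta$. For small $\tau>0$, set
$$X^\tau=\begin{cases}\tau(g_0v+\tau\eta),&\zeta\ge\tau,\\ \Sigma_\tau^{1/2}\eta,&\zeta<\tau,\end{cases}\qquad\text{where }\ \tau\Sigma_\tau=\Sigma-(1-\tau)\tau^2(vv^\top+\tau^2I).$$
The matrix $\Sigma_\tau$ is positive definite for small $\tau$. So the law of $X^\tau$ lies in $\mathcal P_d$, and it has mean zero and covariance $\Sigma$.

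As $\tau\to0$, we have $X^\tau/\tau\to g_0v$ almost surely. By Lemma A.2, for almost every $U$ the codes converge in $L^2$ to $g_0s$, where $s=\operatorname{sign}(U^\top v)$. Cauchy–Schwarz gives $\Gamma(g_0s)\le\sqrt k$. Conclude by (2) and Fatou's lemma. ∎

### A.9 Data of Constant Norm

**Proposition A.7.** *Let $d$ be even and $X=x(\theta)$, so that $|X|=\sqrt d$ and $\operatorname{Cov}X=I_d$. Then every frame satisfies*
$$W_2^2(\rho_U,\gamma_k)\ge2k-C\sqrt{k\log d}.$$

*Proof.* For even $d$, each slice $u^\top x(\theta)$ takes any given value at most $d$ times. So the law of $X$ lies in $\mathcal P_d$.

Clip and discretize $Z$ as in Step 1 of Section A.6, with $h_j$ the identity. This gives $\hat Z$ with $\|Z-\hat Z\|_2\le4$. Each coordinate of $\hat Z$ changes at most $2k^2d$ times around the circle. Hence $\hat Z$ takes at most $2d^4$ values with positive probability.

By (F1), under any coupling with $G\sim\gamma_k$,
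$$\big|\mathbb E[G\mid\hat Z=z]\big|^2\le2\log\big(1/\mathbb P(\hat Z=z)\big).$$
Averaging over $z$ gives $\|\mathbb E[G\mid\hat Z]\|_2^2\le2\log(2d^4)$. By Cauchy–Schwarz,
$$\Gamma(\hat Z)\le(\sqrt k+4)\sqrt{2\log(2d^4)} .$$
Applying (2) completes the proof. ∎
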